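# Learning Exponentially Small Values in Polynomial Time with Logarithmic Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Logarithmic Q-learning is designed to represent action-values as small as $\gamma^k$, but its convergence theorem does not say when such values are learned. We prove a finite-time version of that theorem. For a fixed discount factor and non-negative rewards, $\widetilde O(\rho k^3/\varepsilon^2)$ updates per state-action pair bring every estimate within $O(\varepsilon)$ of the optimal value in the logarithmic space. Here $\rho$ is at most the inverse of the smallest positive transition probability. Bounds on the absolute error would require order $\gamma^{-2k}$ updates for the same conclusion. We prove a lower bound that matches up to logarithmic factors and holds for every step-size schedule. The upper bound extends to rewards of both signs, arbitrary behavior policies and time-varying step-sizes.

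## 1 Introduction

In reinforcement learning with sparse rewards, values decay exponentially with the distance to the nearest reward. To rank the actions at a distant state, an agent needs an error that is small *relative* to the values there. Building on the value transformations of Pohlen et al. (2018), van Seijen, Fatemi and Tavakoli (2019) introduced logarithmic Q-learning for this situation. The method averages twice: in the regular space with step-size $\beta_{reg}$, and in a logarithmic space with step-size $\beta_{log}$. Their theorem states that it converges with probability 1 if the product of the step-sizes satisfies the usual conditions and $\beta_{reg}\to0$.

Fatemi and Tavakoli (2022) consider general mappings and reward decompositions. Their analysis is also asymptotic, and its error term scales with the ratio of the extreme slopes of the mapping, which here is exponential in $k$. For regular Q-learning, sharp finite-time results are available. With $H=1/(1-\gamma)$, absolute error $\epsilon$ takes $\widetilde\Theta(H^4/\epsilon^2)$ samples per pair (Li et al., 2024), and Peng (2026) sharpens the additional cost of learning from a single trajectory. To resolve a value of size $\gamma^k$, these results must be applied with $\epsilon<\gamma^k$. The closest work on relative error is that of Cheng and Weare (2024), who give polynomial bounds on the relative asymptotic variance of least-squares TD for policy evaluation.

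Our main contribution is a finite-time bound on the relative error of logarithmic Q-learning. Values down to a scale $\tau$ are learned to relative error $\varepsilon$ with

$$\widetilde O\big(\rho H^2\Lambda^3/\varepsilon^2\big),\qquad \Lambda=\ln(40H/\tau),$$

updates per pair. To our knowledge, this is the first rate for the method, and the relative-error guarantee is new for regular Q-learning as well. The choice $\tau=H$ recovers the rate $H^4/\epsilon^2$. The choice $\tau=\gamma^k$ gives a rate that is cubic in $k$.

We also show that none of the exponents in this bound can be lowered, by any step-size schedule. Finally, we apply the bound to the chain task of van Seijen et al.

## 2 Problem Setting

We work with a finite Markov decision process (MDP) with states $\mathcal S$, actions $\mathcal A$, transition kernel $P$, rewards $R(s,a,s')\in[-1,1]$ and discount factor $\gamma\in(0,1)$. Its optimal values are $Q^*$ and $V^*$. Values and estimates at terminal states are zero.

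At time $t$, the agent uses its history to choose a non-terminal pair $(s_t,a_t)$ and step-sizes $\beta_{reg,t},\beta_{log,t}\in[0,1]$. It then observes a fresh sample $s'_t\sim P(s_t,a_t,\cdot)$ and $r_t=R(s_t,a_t,s'_t)$. This covers trajectories of any behavior policy. It also covers *sweeps*, which update every non-terminal pair once. We write $\alpha_t=\beta_{reg,t}\beta_{log,t}$ and $\alpha_t(s,a)=\alpha_t\mathbf 1\{(s_t,a_t)=(s,a)\}$.

Logarithmic Q-learning uses the mapping $f(x)=c\ln(x+\delta)+d$, with $c>0$ and $\delta=\gamma^k$. It stores two tables $\widetilde Q^\pm_t=f(Q_t^\pm)$ and estimates $Q^*$ by $Q_t=Q^+_t-Q_t^-$. With $\tilde a_t\in\arg\max_aQ_t(s'_t,a)$, the targets are

$$U_t^\pm=\max\{\pm r_t,0\}+\gamma Q_t^\pm(s'_t,\tilde a_t).$$

Expressed in the regular space, the update is $Q^\pm_{t+1}(s_t,a_t)=G_t(Q^\pm_t(s_t,a_t),U^\pm_t)$, where

$$G_t(q,u)=(q+\delta)^{1-\beta_{log,t}}\big(q+\beta_{reg,t}(u-q)+\delta\big)^{\beta_{log,t}}-\delta. \tag{1}$$

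The function $G_t$ is concave, non-decreasing in both arguments, and lies between them. We assume $Q_0^\pm\in[0,H]$, so $Q^\pm_t\in[0,H]$ for all $t$. Regular Q-learning (Watkins and Dayan, 1992) is the case $\beta_{log,t}=1$.

Positive and negative rewards can cancel, so $|Q^*|$ is not always a suitable scale for the error. Fix $\varepsilon\in(0,1]$ and $\tau\in(0,H]$. Let $Q^*_\varepsilon$ and $V^*_\varepsilon$ be the optimal values for the reward $r+\varepsilon|r|$, and set

$$W=(Q^*_\varepsilon-Q^*)/\varepsilon .$$

Evaluating an optimal policy of the original MDP under the new reward gives $W\ge|Q^*|$. Since rewards increase by at most $\varepsilon$, we have $W\le H$. If all rewards have the same sign, then $W=|Q^*|$. We call $Q$ **$(\varepsilon,\tau)$-accurate** if

$$|Q(s,a)-Q^*(s,a)|\le\varepsilon\,\big(W(s,a)+\tau\big)\quad\text{for all }(s,a). \tag{2}$$

For a transition $(s,a,r,s')$, define

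$$w=W+\tau,\qquad v=(V^*_\varepsilon-V^*)/\varepsilon+\tau,\qquad u=|r|+(1-\gamma)\tau+\gamma v(s'). \tag{3}$$

Subtracting the two Bellman equations gives $\mathbb E[u\mid s,a]=w(s,a)$. Let $\rho\geq1$ be any number such that $u\le\rho\,w(s,a)$ for all possible transitions. For non-negative rewards, this condition reads $r+\gamma V^*(s')+\tau\le\rho(Q^*(s,a)+\tau)$. One can always take

$$\rho=\min\{1/p_{\min},\,1+H/\tau\},$$

where $p_{\min}$ is the smallest positive transition probability.

Throughout, $\Lambda=\ln(40H/\tau)$. The notation $\widetilde O$ hides powers of the logarithm $L$ in Theorem 1. It never hides a power of $\Lambda$ or $k$.

## 3 Analysis of Step-Size Effects

We first establish two limits on what a finite-time theorem can say. Both are proved in Appendix B.

### 3.1 Effect on Bias

Averaging in the logarithmic space causes underestimation, which accumulates with the distance to the reward. Consider states $0,\dots,K$ with a single action. State $0$ terminates with reward 1. State $i\ge1$ moves to $i-1$ with probability $p\le1/2$ and otherwise terminates, with reward 0 in both cases. Take $K=\lfloor\ln(1/\delta)/\ln(2/(\gamma p))\rfloor$, so that $Q^*(K)=(\gamma p)^K\ge\delta$. Here one can take $\rho=1/p$.

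**Proposition 1.** *Let $Q_0^\pm=0$, and let the update order and the step-sizes be deterministic, with $\beta_{log,t}\le1/2$ and $\beta_{reg,t}\ge\beta>0$. Then, for all $t$,*

$$\mathbb E\,Q_t(K)\le(1+\kappa)^{-K}Q^*(K),\qquad\kappa=\tfrac1{48}\min\{1,\beta/p\}.$$

If $Q_t$ is $(\varepsilon,\delta)$-accurate with probability at least $1-\varepsilon$, then $\mathbb EQ_t(K)\ge(1-3\varepsilon)Q^*(K)$. For small $\varepsilon$ and $K\geq1$, this forces $\beta=O(\varepsilon/(\rho K))$.

In particular, the bias persists if $\beta_{reg}$ is constant and only $\beta_{log}$ decays. Theorem 1 of Fatemi and Tavakoli (2022) permits such schedules, so it cannot hold as stated. We do not use that theorem.

### 3.2 Effect on Learning Time

Underestimation could conceivably be tuned to cancel the overestimation caused by maximizing over noisy values. The next result shows that this does not improve the worst case.

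Consider non-negative rewards. Call a method *monotone* if its estimate at a pair after $n$ updates is $F_n(U_1,\dots,U_n)$. Here $U_j=r+\gamma\max_{a'}Q(s',a')$ is the target of the $j$-th update of that pair, and $F_n:[0,\infty)^n\to[0,\infty)$ is non-decreasing in each argument and common to all pairs. By (1), logarithmic Q-learning with $Q_0^-=0$ and constant $Q_0^+$ is monotone, for any step-sizes that are functions of the sweep number.

**Proposition 2.** *There are universal constants $c_0,C_0>0$ with the following property. Let $p\in(0,1]$, $\mu=\ln(1/(\gamma p))$, $\Gamma=\ln(1/\tau)\ge32\max\{1,\mu\}$, $\varepsilon\le1/40$ and $L\ge1$. There is an MDP with rewards in $[0,1]$, with $\rho=2/p$, and with at most $e^L(LH\Gamma/(p\varepsilon))^{C_0}$ pairs, together with a sweep order, on which every monotone method fails as follows. With probability at least $9/10$, its estimate is not $(\varepsilon,\tau)$-accurate after any sweep*

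$$n\le c_0\,\frac{\min\{1,\mu\}\,\Gamma^3L}{p\,\mu^3\,\varepsilon^2}.$$

Overestimation is also the mechanism behind the lower bound of Li et al. (2024) for regular Q-learning. Our proof uses only monotonicity, which allows it to cover nonlinear updates and arbitrary schedules.

## 4 Logarithmic Q-learning in Finite Time

We state the result here for sweeps with constant step-sizes. Appendix A states and proves its general form, which allows any behavior policy and history-dependent step-sizes.

**Theorem 1.** *Let $\zeta\in(0,1)$, and for a sufficiently large universal constant $C$ let*

$$L=C\ln\frac{|\mathcal S||\mathcal A|\,\rho H\Lambda\ln(e+H/\delta)}{\varepsilon\zeta}.$$

*Suppose that the step-sizes are constant and satisfy:*

1. *$\beta_{log}\cdot\beta_{reg}=\alpha:=\varepsilon^2/(2^{15}\rho H\Lambda^2L)$;*
2. *$\beta_{reg}\le\varepsilon/(160\rho H\Lambda L)$.*

*Then, with probability at least $1-\zeta$, the estimate is $(\varepsilon,\tau)$-accurate after*

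$$n=\big\lceil4H(\Lambda+\ln\tfrac1\varepsilon)\big\rceil\big\lceil\tfrac1\alpha\big\rceil=O\!\left(\frac{\rho H^2\Lambda^2(\Lambda+\ln\frac1\varepsilon)L}{\varepsilon^2}\right)\text{ sweeps.} \tag{4}$$

### 4.1 Domains with Non-Negative Rewards

Take $Q_0^-=0$, $\tau=\gamma^k$ and $\varepsilon\le1/2$. Then $Q_t^-=0$ and $W=Q^*$, so (2) gives a uniform bound in the logarithmic space:

$$\|\widetilde Q^+_t-f(Q^*)\|_\infty\le2c\,\varepsilon .$$

We compare (4) with Section 3, for $\varepsilon\le1/40$.

- **Fixed discount factor.** Here $\Lambda=\Theta(k)$. For $\rho\ge2$ and $k$ at least a constant times $\ln\rho$, apply Proposition 2 with $p=2/\rho$. The worst-case number of sweeps is $\widetilde\Theta(\rho k^3/\varepsilon^2)$. By Proposition 1, condition 2 is also sharp up to logarithmic factors when $\beta_{log}\le1/2$ and $\varepsilon$ is small.
- **High discount factors.** Let $\gamma\ge1/2$, $\rho=2$ and $\tau\le\min\{\varepsilon,1/H,e^{-32}\}$. Apply Proposition 2 with $p=1$ and $L\ge\ln(H\Lambda/\varepsilon)$. It gives $\Omega(H^2\Lambda^3L/\varepsilon^2)$ sweeps on an MDP with $\ln(|\mathcal S||\mathcal A|)=O(L)$. For fixed $\zeta$, this matches (4) up to a constant factor.

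### 4.2 Domains with Rewards of Both Signs

With both signs present, the joint update of the two tables is not monotone. The tables also need not converge separately, because optimal actions can split the same value differently between them. Theorem 1 holds regardless. Its conclusion can be written as

$$|Q_t-Q^*|\le Q^*_\varepsilon-Q^*+\varepsilon\tau .$$

Up to $\varepsilon\tau$, the error at each pair is at most the effect of raising every reward by a fraction $\varepsilon$ of its magnitude.

For absolute error $\epsilon\le H$, take $\tau=H$, $\rho=2$ and $\varepsilon=\epsilon/(2H)$. Then $\widetilde O(H^4/\epsilon^2)$ sweeps suffice, as for regular Q-learning, and the mapping enters only through $\ln\ln(e+H/\delta)$.

## 5 The Chain Task

The chain task of van Seijen et al. has states $1,\dots,N$ between the terminal states $0$ and $N+1$. The agent chooses left or right, and the move is reversed with probability $p\in(0,1/2)$. We give reward 1 for exiting on the left and $r_R\in[-1,0]$ for exiting on the right. Action gaps in the middle of the chain are $O(\gamma^{N/2})$.

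**Corollary 1.** *Fix $\gamma$ and $p$. With suitable constant step-sizes, the greedy policy is optimal in every state after $\widetilde O(N^3)$ sweeps, with probability at least $1-\zeta$.*

*Proof.* Let $T$ be the exit time when the agent always chooses left. Put $g^+(j)=\mathbb E_j[\gamma^T;\text{exit left}]$ and $g^-(j)=|r_R|\,\mathbb E_j[\gamma^T;\text{exit right}]$. The target on entering $j$ is $g^+(j)-g^-(j)$.

Moves have length one, so $g^+(j+1)\le\gamma g^+(j)$ and $g^-(j-1)\le\gamma g^-(j)$. The advantage of left over right at $j$ is therefore at least $(1-2p)(1-\gamma^2)m_j$, where

$$m_j=g^+(j-1)+g^-(j+1)\ge(\gamma/2)^N.$$

Hence always choosing left is optimal. The same argument applies to the reward $r+\varepsilon|r|$. So $W(j,a)$ is an average of $g^++g^-$ over $j\pm1$, which is at most $m_j$.

Apply Theorem 1 with $\tau=(\gamma/2)^N$, $\rho=1/p$ and $\varepsilon=(1-2p)(1-\gamma^2)/5$. The two errors at state $j$ sum to at most $4\varepsilon m_j$, which is less than the action gap. ∎

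## 6 Discussion and Future Work

At a fixed discount factor, learning values down to $\gamma^k$ has a cost that is cubic in $k$. The same bound holds for regular Q-learning, so our results give no tabular advantage to the logarithmic mapping. They show that the mapping costs nothing in worst-case rate, even when $\beta_{reg}$ is of order $\Lambda/\varepsilon$ times the effective step-size. This agrees with the observation of van Seijen et al. that tabular learning works at low discount factors. The gains they report arise with function approximation, which we do not analyze.

Our lower bound is sharp when either $H$ or $\rho$ is bounded. Whether the full product $\rho H^2$ is necessary when both are large remains open.

## A Proof of the Finite-Time Bound

### A.1 Definitions and Theorem

Fix deterministic times $t_0<T\le\infty$. Define *epochs* by letting $t_{m+1}$ be the first time $t$ at which $\sum_{i=t_m}^{t-1}\alpha_i(s,a)\ge1$ for every non-terminal pair, or $\infty$ if there is none. For $\bar\beta\in(0,1/2]$, set

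$$\ell=5+\ln(1/\bar\beta)+\ln\ln(e+H/\delta),\qquad M=2^{15}\rho H\Lambda^2/\varepsilon^2,\qquad m^*=\lceil4H(\Lambda+\ln\tfrac1\varepsilon)\rceil .$$

**Theorem 2.** *Suppose that the following hold for $t_0\le t<T$:*

1. *$\alpha_t\le\bar\alpha_t$, where $\bar\alpha_t>0$ is deterministic and non-increasing;*
2. *$\beta_{reg,t}\le\bar\beta$, where $\bar\beta\ell\le\varepsilon/(160\rho H\Lambda)$.*

*Then, with probability at least $1-2\sum_{t_0\le j<T}e^{-1/(M\bar\alpha_j)}$, the estimate $Q_t$ is $(\varepsilon,\tau)$-accurate at every finite time $t$ with $t_{m^*}\le t\le T$.*

Subtracting the averaged noise and contracting over epochs is the approach of Tsitsiklis (1994) and Even-Dar and Mansour (2003). Comparison from above and below is used by Wainwright (2019). Peng (2026) combines deterministic envelopes with a concave quadratic function of $Q^*$, in the spirit of the total-variance argument of Azar et al. (2013). We use an entropy function, which controls the variance at all scales at once. Writing (1) as a linear update minus an error follows van Seijen et al. (2019). Here we bound the accumulated error along each sample path.

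### A.2 Proof - part 1

This part proves Theorem 2 from three lemmas, which are proved in part 2. Expectations and variances refer to one transition from a given pair.

**The potential.** Recall (3). Let $\Delta(s,a)=V^*(s)-Q^*(s,a)$ and $y=r+\gamma V^*(s')$. The definition of $v$ gives

$$v(s)=\max_a\{w(s,a)-\Delta(s,a)/\varepsilon\}. \tag{5}$$

Inserting an optimal action shows that $v\ge|V^*|+\tau$, and hence $|y|\le u$. Define

$$(w_1,v_1,u_1)=(w,v,u),\qquad(w_2,v_2,u_2)=(2w+Q^*,\,2v+V^*,\,2u+y).$$

All six quantities lie in $[\tau,5H]$. Moreover, $\mathbb Eu_j=w_j$, $u_j\ge\gamma v_j(s')$, $w_2\le3w$ and $u_2\le3u$.

Let $\psi(x)=x\ln(40H/x)$. On $(0,5H]$ we have $\psi'\ge1$. On $[\tau,5H]$ we have $\psi'\le\Lambda$ and $x\le\psi(x)\le\Lambda x$. Put $\theta=\varepsilon/(16\Lambda)$ and

$$\Psi=\sum_{j=1}^2\psi(w_j),\qquad\bar\Psi=\sum_{j=1}^2\psi(v_j),\qquad\Phi=\sum_{j=1}^2\Big(\psi(u_j)-\frac{u_j}H\Big),\qquad D=\Psi-\mathbb E\Phi .$$

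By (5), $w_1\le v_1+\Delta/\varepsilon$ and $w_2\le v_2+2\Delta/\varepsilon$. The properties of $\psi$ then give

$$0\le\theta\Psi\le\tfrac\varepsilon4w,\qquad0\le\theta\Phi\le\tfrac\varepsilon4u,\qquad\theta\Psi(s,a)\le\theta\bar\Psi(s)+\tfrac3{16}\Delta(s,a). \tag{6}$$

**Lemma 1.** *Let $\sigma^2=\operatorname{Var}u_1+\operatorname{Var}u_2$. At every non-terminal pair,*

$$\gamma\bar\Psi(s')\le\Phi,\qquad D\ge\frac{2w}H+\frac{\sigma^2}{6\rho w}.$$

**The noise.** Let $\xi_t^{lo}$ and $\xi_t^{up}$ be the values of $-y+\theta\Phi$ and $y+\frac\varepsilon2u+\theta\Phi$ on transition $t$, each minus its conditional mean. For either superscript and each pair, define $N_{t_0}=0$ and

$$N_{t+1}=(1-\alpha_t(s,a))N_t+\alpha_t(s,a)\xi_t.$$

**Lemma 2.** *Under condition 1, with the probability stated in Theorem 2,*

$$N_t^{lo},N_t^{up}\le\theta D/2\quad\text{at all non-terminal pairs and all }t_0\le t\le T. \tag{7}$$

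**The mapping error.** The third lemma is deterministic.

**Lemma 3.** *Let $q_{i+1}=G_i(q_i,U_i)$ for $0\le i<n$, with $q_0,U_i\in[0,B]$, $0<B\le H$ and $\beta_{reg,i}\le\bar\beta$. Define*

$$e_i=(1-\alpha_i)q_i+\alpha_iU_i-q_{i+1},\qquad J_0=0,\qquad J_{i+1}=(1-\alpha_i)J_i+e_i.$$

*Then $e_i\ge0$ and $J_n\le\bar\beta\ell B$.*

Let $e_t^{lo}$ and $e_t^{up}$ be these errors for $Q^+$ and $Q^-$, respectively. Let $J_t^{lo}$ and $J^{up}_t$ be their accumulations at each pair, started from zero at time $t_0$. The rest of this part is deterministic and uses only (7) and condition 2.

**One update.** To control the estimate and the size of the two tables together, define

$$Z_t=Q_t+\tfrac\varepsilon2(Q_t^++Q_t^-+\tau),$$

$$X_t^{lo}=Q^*-\theta\Psi-Q_t,\qquad X_t^{up}=Z_t-Q^*-\tfrac\varepsilon2w-\theta\Psi .$$

Both $X_t^{lo}$ and $X_t^{up}$ are non-positive at terminal states. Suppose that both are at most $b\ge0$ everywhere. Use (6) and Lemma 1 at an optimal action of $s'_t$ to obtain

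$$U_t:=U_t^+-U_t^-=r_t+\gamma\max_aQ_t(s_t',a)\ge y-\theta\Phi-\gamma b. \tag{8}$$

By (5) and (6), $Z_t(s,a)\le V^*(s)+\frac\varepsilon2v(s)+\theta\bar\Psi(s)+b$ for every action, since the terms in $\Delta$ have total coefficient $-1+\frac12+\frac3{16}<0$. Therefore

$$\begin{aligned}U^Z_t&:=U_t+\tfrac\varepsilon2(U_t^++U_t^-+\tau)\\&=r_t+\tfrac\varepsilon2\big(|r_t|+(1-\gamma)\tau\big)+\gamma Z_t(s_t',\tilde a_t)\le y+\tfrac\varepsilon2u+\theta\Phi+\gamma b.\end{aligned}\tag{9}$$

Subtracting (8) from (9) and using (6) gives $U_t^++U_t^-\le2u+4b/\varepsilon$. Similarly, $X^{lo}_t+X_t^{up}\le2b$ gives $Q_t^++Q_t^-\le2w+4b/\varepsilon$. At the updated pair we thus have

$$Q_t^\pm,\;U_t^\pm\le\min\{H,\,2\rho w+4b/\varepsilon\}. \tag{10}$$

The mapping errors are non-negative, and $Z_t=(1+\frac\varepsilon2)Q_t^+-(1-\frac\varepsilon2)Q_t^-+\frac{\varepsilon\tau}2$. So at that pair

$$Q_{t+1}\ge(1-\alpha_t)Q_t+\alpha_tU_t-e_t^{lo},\qquad Z_{t+1}\le(1-\alpha_t)Z_t+\alpha_tU_t^Z+e_t^{up}.$$

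Inserting (8) and (9) yields, for either superscript,

$$X_{t+1}\le(1-\alpha_t)X_t+\alpha_t(\gamma b-\theta D+\xi_t)+e_t .$$

Consequently $Y_t:=X_t-N_t-J_t+\theta D$ satisfies, at every non-terminal pair,

$$Y_{t+1}\le(1-\alpha_t(s,a))Y_t+\alpha_t(s,a)\gamma b. \tag{11}$$

**Induction over epochs.** Let $b_m=5H(1-\frac1{4H})^m$ and $B_m=2\rho w+4b_m/\varepsilon$. For $t_m\le t\le \min\{t_{m+1},T\}$, let $\Pi_t=\prod_{i=t_m}^{t-1}(1-\alpha_i(s,a))$. We claim that, for both superscripts and all non-terminal pairs,

$$Y_t\le\Big(\gamma+\frac{\Pi_t}{2H}\Big)b_m,\qquad J_t\le(4\Pi_t+1)\bar\beta\ell B_m,\qquad X_t\le b_m. \tag{12}$$

The first two inequalities imply the third. Indeed, by (7),

$$X_t\le\Big(1-\frac1{2H}\Big)b_m-\frac{\theta D}2+10\bar\beta\ell\rho w+\frac{20\bar\beta\ell}\varepsilon b_m .$$

Condition 2 and Lemma 1 give $10\bar\beta\ell\rho w\le\theta w/H\le\theta D/2$ and $20\bar\beta\ell/\varepsilon\le1/(2H)$.

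Assume that at the start of epoch $m$,

$$Y_{t_m}\le(1-\tfrac1{2H})b_m,\qquad J_{t_m}\le4\bar\beta\ell B_m. \tag{13}$$

This holds for $m=0$, because $D\le\Psi$ gives $Y^{lo}_{t_0}\le2H$ and $Y^{up}_{t_0}\le\frac52H$. It implies (12) at $t=t_m$.

If (12) holds at times $t_m,\dots,t$, then (10) and (11) hold at those times with $b=b_m$. Iterating (11) gives the first inequality of (12) at $t+1$. For the second, write $J_{t+1}$ as $\Pi_{t+1}J_{t_m}$ plus the accumulation since $t_m$. By (10) and Lemma 3, the latter is at most $\bar\beta\ell B_m$. So (12) holds throughout the epoch.

At the end of the epoch, $\Pi\le e^{-1}<1/2$. Hence

$$Y\le(1-\tfrac3{4H})b_m\le(1-\tfrac1{2H})b_{m+1},\qquad J\le3\bar\beta\ell B_m\le4\bar\beta\ell B_{m+1},$$

which is (13) for $m+1$.

For $m\ge m^*$ we have $b_m\le\varepsilon\tau/8$. By (6) and (12),

$$Q^*-\tfrac\varepsilon4w-b_m\le Q_t\le Z_t\le Q^*+\tfrac{3\varepsilon}4w+b_m .$$

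This implies (2) and proves Theorem 2. ∎

### A.3 Proof - part 2

**Proof of Lemma 1.** Since $\psi'\ge1$ and $\ln(1/\gamma)\ge1/H$,

$$\psi(u_j)\ge\psi(\gamma v_j)+u_j-\gamma v_j=\gamma\psi(v_j)+\gamma v_j\ln\tfrac1\gamma+(u_j-\gamma v_j)\ge\gamma\psi(v_j)+\frac{u_j}H,$$

where $v_j=v_j(s')$. Summing over $j$ gives the first claim.

Both $u_j$ and $w_j$ lie in $(0,3\rho w]$, where $\psi''\le-1/(3\rho w)$. Taylor's theorem at $w_j=\mathbb Eu_j$ gives $\mathbb E\psi(u_j)\le\psi(w_j)-\operatorname{Var}(u_j)/(6\rho w)$. Sum over $j$ and use $w_1+w_2\ge2w$. ∎

**Proof of Lemma 2.** Fix a superscript and let $x=\theta D/4$. We have $y=u_2-2u_1$, and the function $z\mapsto\theta(\psi(z)-z/H)$ is $\frac1{16}$-Lipschitz on $[\tau,5H]$. Hence

$$\operatorname{sd}(\xi)\le\tfrac{33}{16}\operatorname{sd}(u_1)+\tfrac{17}{16}\operatorname{sd}(u_2),\qquad\text{so}\qquad\operatorname{Var}\xi\le6\sigma^2.$$

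Also, $|y|\le u$ and (6) give $|\xi|\le4\rho w$. Lemma 1 implies $D\ge2w/H$ and $D^2\ge4\sigma^2/(3\rho H)$. It follows that

$$|\xi/x|\le8\rho H/\theta\le M,\qquad\operatorname{Var}(\xi/x)\le72\rho H/\theta^2\le M.$$

Since $e^z\le1+z+z^2$ for $z\le1$, we get

$$\mathbb E\,e^{\lambda(\xi/x-1)}\le1\qquad\text{for }0\le\lambda\le1/M. \tag{14}$$

Suppose that $N_t(s,a)>2x$, and let $j<t$ be the last time with $N_j(s,a)\le x$. Then $(s_j,a_j)=(s,a)$ and $N_{j+1}-x\le\alpha_j(\xi_j-x)$. For $j<i<t$ we have $N_{i+1}-N_i\le\alpha_i(s,a)(\xi_i-x)$. Summing gives

$$S_{j,t}:=\sum_{i=j}^{t-1}\alpha_i(s_j,a_j)\Big(\frac{\xi_i}{x(s_j,a_j)}-1\Big)>1 .$$

For each fixed $j$, the pair $(s_j,a_j)$ is known before transition $j$ is sampled, and $\alpha_i\le\bar\alpha_j$ for $j\le i<T$. By (14), $\exp(S_{j,t}/(M\bar\alpha_j))$ is a non-negative supermartingale in $t$ that starts at 1. Ville's inequality bounds the probability that $S_{j,t}$ ever exceeds 1 by $e^{-1/(M\bar\alpha_j)}$. A union bound over $j$ and the two superscripts completes the proof. ∎

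**Proof of Lemma 3.** Consider one update and drop its index. Write $\eta=\beta_{log}$, $\beta=\beta_{reg}$, $x=q+\delta$ and $z=\beta(U-q)/x$. By (1), the new value of $x$ is $x'=x(1+z)^\eta$. The error is

$$e=x\big(1+\eta z-(1+z)^\eta\big),\qquad0\le e\le\eta x\big(z-\ln(1+z)\big). \tag{15}$$

Let $a=\bar\beta B$, so that $x|z|\le a$. Define

$$\chi(x)=\frac1{\max\{1,\ln(a/x)\}},\qquad h(x)=3a+a\int_\delta^x\frac{\chi(y)}y\,dy .$$

The function $\chi$ is non-decreasing and at most 1. We show that

$$(1-\alpha)h(x)+e\le h(x'). \tag{16}$$

Suppose $z>0$, and put $\bar z=a/x\geq z$. Since $z/\ln(1+z)$ is increasing,

$$\frac e{\ln(x'/x)}\le x\Big(\frac z{\ln(1+z)}-1\Big)\le a\Big(\frac1{\ln(1+\bar z)}-\frac1{\bar z}\Big)\le a\chi(x).$$

The last step uses $\ln(1+\bar z)\ge\bar z/(1+\bar z)$ and $\ln(1+\bar z)\ge\ln\bar z$. Hence $e\le a\chi(x)\ln(x'/x)\le h(x')-h(x)$.

Suppose $z\le0$. Then $|z|\le\beta\le1/2$, so $e\le\eta xz^2\le\alpha a$ and $h(x)-h(x')\le a\eta|\ln(1+z)|\le2\alpha a$. Their sum is at most $3\alpha a\le\alpha h(x)$. This proves (16).

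By induction, $J_n\le h(q_n+\delta)\le h(B+\delta)$. In the integral defining $h(B+\delta)$, the part where $\ln(a/y)>1$ contributes at most $\ln\ln(e+H/\delta)$. The remaining part contributes at most

$$\ln\frac{B+\delta}{\max\{\delta,a/3\}}\le\ln(1+3/\bar\beta)\le2+\ln(1/\bar\beta).$$

Thus $J_n\le a\ell$. ∎

### A.4 Constant and Decaying Step-Sizes

**Proof of Theorem 1.** Apply Theorem 2 with $t_0=0$, $\bar\alpha_t=\alpha$, $\bar\beta=\beta_{reg}\ge\alpha$, and $T$ the number of updates in $n$ sweeps. Each epoch lasts at most $\lceil1/\alpha\rceil$ sweeps, so $t_{m^*}\le T$.

Both $\ell$ and $\ln(2T/\zeta)$ are at most $C'L/C+\ln L$ for a universal constant $C'$. For $C$ large, both are therefore at most $L$. Condition 2 of Theorem 2 then holds, and the failure probability is at most $2Te^{-L}\le\zeta$. ∎

**Convergence with probability 1.** The same argument recovers the theorem of van Seijen et al. in the setting of Section 2. Suppose that $\beta_{reg,t}\to0$, and that $\sum_t\alpha_t(s,a)=\infty$ and $\sum_t\alpha_t(s,a)^2<\infty$ at every non-terminal pair.

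The martingales $\sum_i\alpha_i(s,a)\xi_i$ then converge almost surely. Summation by parts gives $|N_t|\le\max_{t_0\le j<t}|\sum_{i=j}^{t-1}\alpha_i(s,a)\xi_i|$. So on almost every path, (7) and condition 2 hold with $T=\infty$ once $t_0$ is large, and all epochs are finite. Part 1, applied with $\tau=H$ and $\varepsilon=1,\frac12,\frac13,\dots$, gives $Q_t\to Q^*$.

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 1

Let $q_i=(\gamma p/(1+\kappa))^i$, so that $q_i\ge\delta$ for $i\le K$. We show by induction on $t$ that $\mathbb EQ_t(i)\le q_i$ for all $i$. This holds at $t=0$, and it holds for $i=0$ at all times.

Suppose that state $i\ge1$ is updated. The transition is independent of the past, and $G_t$ is concave and monotone. Hence

$$\mathbb EQ_{t+1}(i)\le p\,G_t(q_i,\gamma q_{i-1})+(1-p)G_t(q_i,0)\le q_i+\alpha_t\kappa q_i-p\,e,$$

where $e$ is the error (15) for $q=q_i$ and $U=\gamma q_{i-1}=(1+\kappa)q_i/p$.

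In the notation of (15), $x\le2q_i$ and $xz\ge\beta_{reg,t}q_i/(2p)$, so $z\ge\beta/(4p)$. Because $\eta\le1/2$, we have $(1+z)^\eta\le1+2\eta(\sqrt{1+z}-1)$. Therefore

$$e\ge\eta x(\sqrt{1+z}-1)^2\ge\frac{\eta xz^2}{4+2z}\ge\frac{\eta xz\min\{1,z\}}6\ge\frac{\alpha_t\kappa q_i}p .$$

This completes the induction. ∎

### B.2 Proof of Proposition 2

We construct two states with different values that every monotone method ranks incorrectly. Notation in this subsection is local.

**The MDP.** Set

$$K=4\Big\lfloor\frac\Gamma{16\mu}\Big\rfloor,\quad\lambda=\tfrac13\sqrt{\min\{1,\mu\}},\quad g=\frac{40\varepsilon}K,\quad h=\Big\lfloor\frac\lambda g\Big\rfloor,\quad N=\Big\lceil\frac{Lh^2}{48p}\Big\rceil,\quad n^*=\frac{KN}4 .$$

Then $\max\{8,\Gamma/(8\mu)\}\le K\le\Gamma/(4\mu)$ and $gK\le1$. Also $\lambda/g\ge\lambda K\ge1$, so $h\ge\lambda/(2g)$. Hence $n^*$ is at least the bound in the proposition, for a suitable $c_0$.

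Let $\nu(j)=3\max\{h-|j|,0\}^2/(2h^3+h)$. This is a symmetric distribution on the integers, and

$$\sum_j\big(\sqrt{\nu(j)}-\sqrt{\nu(j-1)}\big)^2=\frac{6h}{2h^3+h}\le\frac3{h^2}. \tag{17}$$

The MDP has a terminal state and two parts, A and B. Each part has states $(i,z)$ with $0\le i\le K$ and integer $|z|\le K+(K-i)h$. At $(0,z)$, every action terminates with reward $R(z)=\min\{1,\sqrt\tau e^{gz}\}$. All other rewards are zero. For $i\ge1$, transitions stay within the same part and are as follows.

- In part A, one action moves to $(i-1,z+\xi)$ with probability $p$, where $\xi\sim\nu$, and otherwise terminates. All other actions terminate.
- In part B, every action moves to $(i-1,z+\xi+b)$ with probability $p$, and otherwise terminates. Here $b$ is an independent Bernoulli$(1/8)$ variable.

Let $\omega=1/(10|\mathcal S|n^*)$ and $|\mathcal A|=\lceil49e^L\omega^{-2}\ln(1/\omega)\rceil$. Since $1/\mu\le H$, the number of pairs is as claimed.

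Within a level of either part, increasing $z$ by one multiplies $V^*$ by a factor in $[1,e^g]$. The values of the non-terminal successors of a pair therefore differ by a factor of at most $e^{2gh}<2$, so $\rho=2/p$ is admissible.

Sweeps visit the levels in increasing order. We write $V^A_n$ and $V^B_n$ for the maximum of the estimates over actions after sweep $n$.

**The true values.** Let $S$ be a sum of $K$ independent copies of $\xi$. Put $y=\sqrt\tau e^{gS}$ and $\bar V=(\gamma p)^K\mathbb Ey$. Then $\mathbb Ey\ge\sqrt\tau$ and $\bar V\ge\tau$. Hoeffding's lemma gives $\mathbb Ey^2\le\tau e^{2K\lambda^2}\le\tau e^{\Gamma/18}$. Since $\Gamma\geq32$,

$$\mathbb E[y\mathbf 1\{y\le1/e\}]\ge\mathbb Ey-e\,\mathbb Ey^2\ge\tfrac23\mathbb Ey .$$

On the event $y\le1/e$, a shift of $z$ by $3K/4$ multiplies the final reward by $e^{30\varepsilon}$. Thus

$$V_A^*(K,3K/4)-V_A^*(K,0)\ge20\varepsilon\bar V.$$

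With $S'\sim\mathrm{Bin}(K,1/8)$, and using $e^x-1\le2x$ on $[0,1]$,

$$V_B^*(K,0)-V_A^*(K,0)\le\bar V\,\mathbb E(e^{gS'}-1)\le10\varepsilon\bar V .$$

So $V_A^*(K,3K/4)$ exceeds $V_B^*(K,0)$ by at least $10\varepsilon\bar V$. Both values are at most $3\bar V$, so an $(\varepsilon,\tau)$-accurate estimate errs by at most $4\varepsilon\bar V$ at each. Accuracy after sweep $n$ therefore requires

$$V_n^A(K,3K/4)>V_n^B(K,0). \tag{18}$$

**A deterministic comparison table.** Fix the method. For all integers $z$, let $m_n(0,z)=F_n(R(z),\dots,R(z))$. For $i\ge1$, let

$$\Xi_n(i,z)=F_n\Big(\big(\gamma I_j\,m_j(i-1,z+\xi_j)\big)_{j\le n}\Big),$$

with independent $I_j\sim\mathrm{Bernoulli}(p)$ and $\xi_j\sim\nu$. This variable takes finitely many values. Let $m_n(i,z)$ be the largest of them that is reached or exceeded with probability at least $\omega$. Then

$$\mathbb P(\Xi_n\ge m_n)\ge\omega>\mathbb P(\Xi_n>m_n).$$

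By induction on $i$, $m_n(i,z)$ is non-decreasing in $z$. We show that, with probability at least $9/10$, for all states and all $1\le n\le n^*$,

$$V^A_n(i,z)\le m_n(i,z),\qquad V_n^B(i,z)\ge m_n\big(i,\,z+i-\lfloor n/N\rfloor\big). \tag{19}$$

Both inequalities hold at level 0. For each other state and each $n$, we define a good event of probability at least $1-\omega$. On that event, (19) at the state follows from (19) at the level below.

**Part A.** The good event is that $\Xi_n(i,z)$, evaluated on the samples of the action that can move, is at most $m_n(i,z)$. Monotonicity of $F_n$ gives the first inequality in (19). The other actions have zero targets, so their estimates are no larger.

**Part B.** Let $z^*=z+i-\lfloor n/N\rfloor$. For one action with samples $(I_j,\xi_j,b_j)$, define

$$T_j=\begin{cases}\gamma I_j\,m_j(i-1,z^*+\xi_j),&j\le n-N,\\ \gamma I_j\,m_j(i-1,z^*+\xi_j+b_j-1),&j>n-N.\end{cases}$$

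If (19) holds at level $i-1$, the actual targets satisfy $U_j\ge T_j$. In the first case this uses $\lfloor j/N\rfloor\le\lfloor n/N\rfloor-1$, and in the second case $\lfloor j/N\rfloor\le\lfloor n/N\rfloor$. Let $E$ be the event $F_n(T_1,\dots,T_n)\ge m_n(i,z^*)$. It depends only on the samples of this action.

Let $\mathbb P'$ be the law under which, for $j>n-N$, the displacement $\xi_j+b_j$ of a non-terminating transition has distribution $\nu_1=\nu(\cdot-1)$ in place of $\nu'=\frac78\nu+\frac18\nu_1$. Under $\mathbb P'$, the variable $F_n(T_1,\dots,T_n)$ has the law of $\Xi_n(i,z^*)$. Thus $\mathbb P'(E)\ge\omega$.

By (17), the $\chi^2$-divergence for one changed transition is

$$p\sum_j\frac{(\nu_1(j)-\nu'(j))^2}{\nu'(j)}\le8p\sum_j\frac{(\nu_1(j)-\nu(j))^2}{\nu_1(j)+\nu(j)}\le16p\sum_j\big(\sqrt{\nu_1(j)}-\sqrt{\nu(j)}\big)^2\le\frac{48p}{h^2}.$$

At most $N$ transitions are changed, so the Cauchy–Schwarz inequality gives

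$$\omega^2\le\mathbb P'(E)^2\le(1+48p/h^2)^N\,\mathbb P(E)\le49e^L\,\mathbb P(E).$$

The good event is that $E$ occurs for at least one action. Different actions have independent samples, so by the choice of $|\mathcal A|$ this has probability at least $1-\omega$. On this event, monotonicity of $F_n$ gives the second inequality in (19).

**Conclusion.** All good events hold together with probability at least $1-|\mathcal S|n^*\omega=9/10$. Induction on the level then gives (19). For $n\le n^*$ we have $\lfloor n/N\rfloor\le K/4$, and hence

$$V^B_n(K,0)\ge m_n(K,3K/4)\ge V_n^A(K,3K/4).$$

So (18) fails after every sweep $n\le n^*$. ∎
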